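# On the Optimal Order of Convergence of a Secant Proximal Point Algorithm with Bounded Parameters and a Fixed Error Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract** Qian and Burke showed that secant updating makes the proximal point algorithm super-linearly convergent with bounded proximation parameters. They assume summable relative errors, a sufficiently large parameter, and an expansion of $T^{-1}$ at the origin with quadratic remainder. We give a least-squares secant method that solves one subproblem per iteration and converges for every maximal monotone $T$ on $\mathbb R^n$ that has a zero. The relative error may be any fixed number below one, provided the subproblem solver returns a point of the graph of $T$. Suppose that $T^{-1}$ agrees with a polynomial up to $O(\|v\|^p)$ at the origin, where $p>1$ is one of the exponents the method tries. Then convergence is Q-super-linear, and the R-order is at least the root $t>1$ of
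$$\sum_{0\le l<p}\min\{1,p-l\}\,t^{-\binom{n+l}{n}}=1 .$$
The iterates need not be in general position. No deterministic method with bounded parameters and a fixed positive tolerance can guarantee a higher order on this class. If $p\le2$ or $n=1$, exact resolvents with a constant parameter do not raise the order either.

**Key Words** maximal monotone operator, proximal point algorithm, secant methods, relative error, order of convergence, lower bounds, convex programming

## 1 INTRODUCTION

In [14], Qian and Burke combined the global theory of [3] with the local theory of [4] to accelerate the proximal point algorithm for
$$0\in T(z),$$
where $T$ is maximal monotone on $\mathbb R^n$. Their Theorems 3.1 and 3.2 give super-linear convergence of a variable metric iteration with the BFGS and Broyden updates. They assume that $T^{-1}$ has a derivative $J$ at the origin, with quadratic remainder, and that the relative subproblem errors are summable. The proximation parameter must eventually be a constant above $6\|J\|$ (BFGS, symmetric $J$) or $16\|J\|$ (Broyden). Their safeguard needs a bound on the distance to the solution. No order of convergence is obtained.

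Later work relaxes several of these requirements. Themelis and Patrinos [19] globalize a Broyden method for nonexpansive maps without problem constants, using exact evaluations. Solodov and Svaiter [18] and Parente, Lotito and Solodov [13] allow a fixed relative error, but the rate they obtain for a fixed tolerance and bounded parameters is linear. For smooth problems, the explicit bounds of the form $(C/k)^{k/2}$ in [10, 17] certify only R-order one.

Orders above one are classical for smooth equations evaluated exactly. Broyden's method has R-order at least $2^{1/(2n)}$ [6]. The sequential secant method attains the root of $t^{n+1}=t^n+1$ if its steps remain uniformly linearly independent [9, 12]. Projected updates [7] give super-linear convergence without that assumption. For one equation, interpolation of higher degree gives orders approaching 2 [21], and 2 cannot be exceeded [2]. Maximal orders for operator equations are studied in [22].

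In this paper we determine the best order attainable with bounded parameters and a fixed tolerance. For $1<p\le\infty$ put
$$N_l=\binom{n+l}{n},\qquad h_p(t)=\sum_{0\le l<p}\min\{1,p-l\}\,t^{-N_l},\tag{1.1}$$
where $l$ is an integer, and let $\tau_{n,p}\in(1,2]$ solve $h_p(t)=1$. These numbers increase to $\tau_{n,\infty}$ with $p$. We replace the BFGS and Broyden updates by a weighted least-squares fit to $T^{-1}$ and prove the following.

- Under the differentiability hypothesis and the summable errors of [14], convergence is Q-super-linear. No threshold involving $\|J\|$, no symmetry and no problem constants are needed.
- If the solver returns points of the graph of $T$, a fixed tolerance suffices. Under the same differentiability hypothesis, the R-order is then at least $\tau_{n,2}=1+(1+o(1))n^{-1}\ln n$. This is the sequential secant order, obtained with no independence assumption.
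- With such a solver, an expansion of $T^{-1}$ with remainder $O(\|v\|^p)$ gives order $\tau_{n,p}$. One algorithm achieves this for all integers $p\ge2$ and for $p=\infty$ at once. For $n=2$ and $p=2,3,\infty$, the orders are about $1.47$, $1.54$ and $1.55$.
- For every $n$ and $p$, the order $\tau_{n,p}$ is optimal among deterministic methods with bounded parameters and a fixed positive tolerance.

To our knowledge, both the fixed-tolerance rates and the matching bounds for $n\ge2$, $p>2$ are new. For *exact* resolvents with $n\ge2$ and $2<p<\infty$ we do not determine the optimal order. We show that, for a constant parameter, it lies in $[\tau_{n,p},\tau_{n-1,2})$.

Several ingredients are borrowed. The projection step is from [18], and the residual test follows [5, 19]. Inverse interpolation is classical [21], and secant updates based on sequential estimation go back to Thomas [20]. Determinants are a standard measure of progress in sequential least squares [1]. The choice among exponents is a Lepskii-type intersection rule, as in [8]. The lower bounds use perturbations that vanish at all earlier evaluation points, in the spirit of [2].

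Section 2 states the algorithm and Section 3 proves its convergence. Section 4 contains the lower bounds, and Section 5 treats convex programming.

## 2 THE SECANT PROXIMAL POINT ALGORITHM

Throughout, $T:\mathbb R^n\rightrightarrows\mathbb R^n$ is maximal monotone and has a zero. The parameters $c_k$ are arbitrary numbers in a fixed interval $[1,\bar c]$, and
$$D_k=(I+c_kT)^{-1}-I .$$
The letter $C$ denotes positive constants that do not depend on the iteration. The *R-order* of a sequence $z^k\to\bar z$ is $\liminf_k(-\ln\|z^k-\bar z\|)^{1/k}$.

At $z^k$ the subproblem solver returns $x^k=z^k+w^k$ and a vector $v^k$. One of the following criteria is used for the whole run:

$$(\mathcal R)\qquad v^k\in T(x^k),\quad \|c_kv^k+w^k\|\le\sigma\|w^k\|,\quad\text{with }\sigma\in[0,1)\text{ fixed};$$

$$(\mathcal L)\qquad v^k=-w^k/c_k,\quad\|w^k-D_k(z^k)\|\le\delta_k\|w^k\|,\quad\text{with }\delta_k\le\tfrac12,\ \textstyle\sum_k\delta_k<\infty .$$

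Criterion $(\mathcal L)$ is the one in [14]. Criterion $(\mathcal R)$ is Rockafellar's computable test for it [15], with the summable tolerances replaced by a constant. Under $(\mathcal R)$ we set $\delta_k=0$. In both cases $v^k=0$ implies $0\in T(z^k)$.

The algorithm records some of the pairs $(x^k,v^k)$. Superscripts count iterations and subscripts count recorded pairs.

**The Secant Proximal Point Algorithm:** Choose $z^0\in\mathbb R^n$, $\theta\in(0,1)$ and $\Delta>0$, and set $j=0$. For $k=0,1,\dots$:

1°. Compute $(x^k,v^k)$. Stop if $v^k=0$.

2°. If $j=0$ or $\|v^k\|\le\theta\|v_j\|$, increase $j$ by one, record $(x_j,v_j,\bar\delta_j)=(x^k,v^k,\delta_k)$, and compute a proposal $\hat z_j$. If in addition $\|\hat z_j-z^k\|\le\Delta\|v^k\|^{1/2}$, take the *secant step* $z^{k+1}=\hat z_j$.

3°. If no secant step was taken, set
$$z^{k+1}=\tilde z^k:=z^k+\frac{\langle v^k,w^k\rangle}{\|v^k\|^2}\,v^k .$$

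The proposals are specified in Section 3.3. From now on we assume that the algorithm does not stop.

## 3 SUPER-LINEAR CONVERGENCE

### 3.1 Differentiability Hypotheses

**Definition 3.1** *Let $1<p<\infty$. We say that $(H_p)$ holds if there is a polynomial map $\bar\Psi:\mathbb R^n\to\mathbb R^n$ of degree less than $p$ such that*
$$\|x-\bar\Psi(v)\|\le C\|v\|^p\quad\text{whenever }v\in T(x)\text{ and }\|v\|\text{ is sufficiently small.}$$
*We say that $(H_\infty)$ holds if $(H_p)$ holds for every finite $p>1$.*

**Remarks.**

1) Under $(H_p)$ the only zero of $T$ is $\bar z=\bar\Psi(0)$.

2) Truncating $\bar\Psi$ shows that $(H_p)$ implies $(H_q)$ for $1<q<p$.

3) The quadratic growth hypothesis of [14] gives $(H_2)$, with $\bar\Psi(v)=\bar z+Jv$. The operator $T$ may be multi-valued and $J$ may be singular.

### 3.2 Global Convergence

**Lemma 3.1** *Let the proposals be arbitrary.*

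*(a) The sequence $\{z^k\}$ converges to a zero $\bar z$ of $T$, $v^k\to0$, and infinitely many pairs are recorded.*

*(b) If $(H_p)$ holds with $p$ finite, then for all large $k$*
$$\|x^k-\bar\Psi(v^k)\|\le C(\|v^k\|^p+\delta_k\|v^k\|),\tag{3.1}$$
$$C^{-1}\|v^k\|\le\|z^k-\bar z\|\le C\|v^k\|.\tag{3.2}$$

**Proof.** Under either criterion, $C^{-1}\|w^k\|\le\|v^k\|\le C\|w^k\|$. Also, $(x^k,v^k)$ lies within $C\delta_k\|v^k\|$ of the graph of $T$. Under $(\mathcal L)$ the nearby graph point is $(z^k+D_k(z^k),-D_k(z^k)/c_k)$.

We claim that there is $\kappa>0$ such that, for every zero $z^*$ and every $k$,
$$\|\tilde z^k-z^*\|^2\le(1+2\delta_k)^2\|z^k-z^*\|^2-\kappa\|w^k\|^2.\tag{3.3}$$
Squaring the inequality in $(\mathcal R)$ and using the arithmetic–geometric mean inequality gives
$$-\langle v^k,w^k\rangle\ge\sqrt{1-\sigma^2}\,\|v^k\|\|w^k\|.$$
Hence $\tilde z^k$ is the projection of $z^k$ onto the half-space $\{z:\langle v^k,z-x^k\rangle\le0\}$, which contains $z^*$ by monotonicity. This proves (3.3) with $\kappa=1-\sigma^2$.

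Under $(\mathcal L)$ we have $\tilde z^k=z^k+w^k$. Firm nonexpansiveness of the resolvent gives
$$\|z^k+D_k(z^k)-z^*\|^2\le\|z^k-z^*\|^2-\|D_k(z^k)\|^2 .$$
Since $\|w^k\|\le2\|D_k(z^k)\|\le2\|z^k-z^*\|$, inequality (3.3) follows with $\kappa=1/4$.

The recorded norms $\|v_j\|$ decrease geometrically, so the secant steps have finite total length. Thus
$$\|z^{k+1}-z^*\|\le(1+2\delta_k)\|z^k-z^*\|+e_k$$
with $\sum e_k<\infty$, and $\|z^k-z^*\|$ converges for every zero $z^*$. By (3.3), $w^k\to0$ along the iterations that use 3°. All other iterations are recorded, so $v^k\to0$ and $w^k\to0$ along the whole sequence.

The graph of $T$ is closed, so a cluster point $\bar z$ of $\{z^k\}$ is a zero. Taking $z^*=\bar z$ shows that $z^k\to\bar z$. Since $0\ne v^k\to0$, infinitely many pairs are recorded.

Applying $(H_p)$ at the nearby graph point gives (3.1), and so $\|x^k-\bar z\|\le C\|v^k\|$. This yields the upper bound in (3.2). The lower bound follows from (3.3). ■

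### 3.3 The Updating Scheme and Its Convergence

For a finite exponent $p>1$, let $m=\lceil p\rceil-1$ and $M=N_m$. Let $\phi(v)\in\mathbb R^M$ list the monomials of degree at most $m$, in order of nondecreasing degree.

**Least-Squares Updating:** Put $\phi_i=\phi(v_i)$ and $\omega_i=i\|v_i\|^p+\bar\delta_i^{1/2}\|v_i\|$. Let $\Theta_j\in\mathbb R^{n\times M}$ minimize
$$E_j(\Theta)=\|\Theta\|_F^2+\sum_{i=1}^j\omega_i^{-2}\|x_i-\Theta\phi_i\|^2 .$$
Define
$$V_j=I+\sum_{i=1}^j\omega_i^{-2}\phi_i\phi_i^T,\qquad |a|_j=(a^TV_j^{-1}a)^{1/2},$$
$$\zeta_j=\Theta_j\phi(0),\qquad s_j=|\phi(0)|_j .$$
The *cube of $p$* is the closed coordinate cube with center $\zeta_j$ and half-width
$$\rho_j=\min\{j^{1/3}s_j,\ (s_j\|v_j\|)^{1/2}\}.$$

**The Proposal:** Fix a finite or infinite list of exponents $1<p_1<p_2<\cdots$. Take the largest index $i\le j$ in the list for which the cubes of $p_1,\dots,p_i$ have a common point. Let $\hat z_j$ be the center of their intersection.

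**Remarks.**

1) If the list has one member, then $\hat z_j=\zeta_j$. The cubes serve only to adapt to an unknown $p$.

2) The fit obeys the rank-one recursion
$$\Theta_j=\Theta_{j-1}+\frac{(x_j-\Theta_{j-1}\phi_j)\,\phi_j^TV_{j-1}^{-1}}{\omega_j^2+\phi_j^TV_{j-1}^{-1}\phi_j},$$
and $V_j^{-1}$ is updated by the Sherman–Morrison formula. The cost is $O(M^2)$ per exponent, which is $O(n^2)$ for $p\le2$.

3) For the single exponent $p=2$, write $\Theta_j=[\zeta_j\ \ J_j]$. With exact evaluations, the secant step is $z^k+(I+J_j/c_k)w^k$ up to the residual of the fit at the newest pair. This is the variable metric step of [14] with $H_k=I+J_j/c_k$.

**Lemma 3.2** *If $(H_p)$ holds, then the fit with exponent $p$ has the following properties.*

*(a) $\|\zeta_j-\bar z\|\le Cs_j$.*

*(b) The numbers $g_j=|\phi_j-\phi(0)|_{j-1}/\|v_j\|$ are square summable, and $s_j/\|v_j\|\to0$.*

**Proof.** Write $\bar\Psi=\bar\Theta\phi$. By (3.1),
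$$\|x_i-\bar\Theta\phi_i\|/\omega_i\le C(i^{-1}+\bar\delta_i^{1/2})$$
for large $i$, so $E_j(\bar\Theta)$ is bounded. Since $E_j$ is quadratic,
$$\|(\bar\Theta-\Theta_j)V_j^{1/2}\|_F^2=E_j(\bar\Theta)-E_j(\Theta_j)\le C .$$
Applying $\bar\Theta-\Theta_j$ to $\phi(0)$ gives (a).

Put $\epsilon_j=\omega_j/\|v_j\|$ and $a_j=(\phi_j-\phi(0))/\|v_j\|$. The $\epsilon_j$ are square summable because $\|v_{j+1}\|\le\theta\|v_j\|$ and $\sum\bar\delta_j<\infty$. The $a_j$ are bounded, and hence so are the $g_j$. The norms $|\cdot|_j$ decrease with $j$, and $|\phi_j|_j\le\omega_j$. Therefore
$$s_j\le|\phi_j|_j+\|v_j\|\,|a_j|_j\le(\epsilon_j+g_j)\|v_j\|.\tag{3.4}$$
Using (3.4) at $j+1$, we obtain
$$|a_j|_{j+1}\le\epsilon_j+s_{j+1}/\|v_j\|\le\epsilon_j+\theta(\epsilon_{j+1}+g_{j+1}).$$
Moreover,
$$g_j\le|a_j|_{j+1}+\|a_j\|\,[\operatorname{tr}(V_{j-1}^{-1}-V_{j+1}^{-1})]^{1/2},$$
and these traces have a finite sum. Hence $g_j\le\theta g_{j+1}+b_j$ with $\{b_j\}$ square summable. As $\{g_j\}$ is bounded, $g_j\le\sum_{i\ge0}\theta^ib_{j+i}$. So $\{g_j\}$ is square summable, and (3.4) completes the proof. ■

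The next lemma takes the place of a general position assumption. It compares the growth of a determinant with the largest growth that the degrees of the monomials permit.

**Lemma 3.3** *Suppose that $(\mathcal R)$ is used, $(H_p)$ holds, and $\|v_j\|\le Kj^{1/3}s_{j-1}$ for some $K$ and all large $j$. Then $\{v_j\}$ has R-order at least $\tau_{n,p}$.*

**Proof.** For large $j$ we have $\|v_j\|\le\theta$ and
$$|\phi_j|_{j-1}\ge s_{j-1}-g_j\|v_j\|\ge(K^{-1}j^{-1/3}-g_j)\|v_j\|.$$
Call such an index *good* if $g_j\le(2K)^{-1}j^{-1/3}$. Since $\sum g_j^2<\infty$, only $O(j^{2/3})$ of the first $j$ indices are not good. The good indices $j_1<j_2<\cdots$ therefore satisfy $j_k/k\to1$.

Put $L_k=-\ln\|v_{j_k}\|$. This sequence increases, and $L_k\ge k\ln(1/\theta)$. Let $Y_k$ be the $M\times k$ matrix with columns $\phi_{j_i}/\omega_{j_i}$, $i\le k$, and let $U_k=I+Y_kY_k^T$. Since $U_{k-1}\preceq V_{j_k-1}$,
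$$\frac{\det U_k}{\det U_{k-1}}=1+\frac{\phi_{j_k}^TU_{k-1}^{-1}\phi_{j_k}}{\omega_{j_k}^2}\ge\frac{\|v_{j_k}\|^{2-2p}}{4K^2j_k^{8/3}} .$$
Consequently
$$\tfrac12\ln\det U_k\ge(p-1)\sum_{i=1}^kL_i-Ck\ln(k+1).\tag{3.5}$$

Let $0=d_0\le d_1\le\dots\le d_{M-1}$ be the degrees of the entries of $\phi$, and put $d_i=p$ for $i\ge M$. By the Cauchy–Binet formula, $\det U_k$ is the sum of the squares of all $\binom{M+k}{M}$ minors of $Y_k$, including the empty one. An entry in column $i$ and in a row of degree $d$ has modulus at most $e^{(p-d)L_i}$. A minor has at most $M!$ terms, and each term uses distinct rows and distinct columns. The rearrangement inequality therefore gives
$$\tfrac12\ln\det U_k\le\sum_{i=0}^{k-1}(p-d_i)L_{k-i}+C\ln(k+1).\tag{3.6}$$
Combining (3.5) and (3.6), we find
$$L_k\ge\sum_{i=1}^{k-1}(d_i-1)L_{k-i}-Ck\ln(k+1).\tag{3.7}$$
The coefficients $d_i-1$ are nonnegative, and they equal $p-1$ for $i\ge M$. So the sum in (3.7) is at least $k^2/C$ for large $k$, and the last term is negligible in comparison.

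Fix $1<t<\tau_{n,p}$. The sequence $\{d_i\}$ jumps by $\min\{1,p-l\}$ at $i=N_l$, $0\le l\le m$, and $N_0=1$. Hence
$$\sum_{i\ge1}(d_i-1)t^{-i}=\frac{h_p(t)-t^{-1}}{1-t^{-1}}>1 .$$
Choose an integer $i_0$ and $\gamma<1$ with $\gamma\sum_{i=1}^{i_0}(d_i-1)t^{-i}\ge1$. By (3.7),
$$L_k\ge\gamma\sum_{i=1}^{i_0}(d_i-1)L_{k-i}$$
for all large $k$. Induction gives $L_k\ge t^k/C$. Since $\|v_j\|$ decreases and $j_k/k\to1$, the R-order of $\{v_j\}$ is at least $t$. ■

**Theorem 3.1** *Let $T$ be maximal monotone with a zero, and let $c_k\in[1,\bar c]$. Let $\{z^k\}$ be an infinite sequence generated by the algorithm with least-squares updating, under $(\mathcal R)$ or $(\mathcal L)$.*

*(i) The sequence converges to a zero $\bar z$ of $T$.*

*(ii) If $(H_{p_1})$ holds, then all but finitely many steps are secant steps, and $\|z^{k+1}-\bar z\|/\|z^k-\bar z\|\to0$.*

*(iii) If $(\mathcal R)$ is used and $(H_p)$ holds for an exponent $p$ in the list, then the R-order is at least $\tau_{n,p}$.*

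*(iv) If $(\mathcal R)$ is used, the list is unbounded and $(H_\infty)$ holds, then the R-order is at least $\tau_{n,\infty}$.*

**Proof.** Part (i) is Lemma 3.1(a). Suppose that $(H_p)$ holds with $p=p_i$. Then Lemma 3.2 applies to each of $p_1,\dots,p_i$. For each of these exponents $\rho_j/s_j\to\infty$, so its cube contains $\bar z$ for large $j$. Hence $\hat z_j$ and $\bar z$ both lie in the cube of $p$, and
$$\|\hat z_j-\bar z\|\le2\sqrt n\,\rho_j=o(\|v_j\|),\tag{3.8}$$
where $\rho_j$ and $s_j$ now refer to $p$.

Let pair $j$ be recorded at iteration $k$, with $j$ large. By (3.2) and (3.8),
$$\|\hat z_j-z^k\|\le C\|v^k\|\le\Delta\|v^k\|^{1/2},$$
so the secant step is taken. The same inequalities give $\|v^{k+1}\|\le C\rho_j\le\theta\|v_j\|$, so iteration $k+1$ is recorded too. By induction all later steps are secant steps, and (3.2) and (3.8) prove (ii).

We also have $\|v_{j+1}\|\le C\rho_j\le Cj^{1/3}s_j$, and $k-j$ is eventually constant. Lemma 3.3 and (3.2) now give (iii). Letting $p\to\infty$ along the list gives (iv). ■

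## 4 OPTIMALITY OF THE ORDER

A *method* is any deterministic rule that, from the answers $(x^i,v^i)$ with $i<k$, selects a point $z^k$, a parameter $c_k\in[1,\bar c]$ and an estimate $\hat z^k$ of the solution. Its memory and arithmetic are unrestricted.

For $q>1$ and $m=\lceil q\rceil-1$, let $\|f\|_q$ be the sum of the suprema of $\|\nabla^if\|$, $0\le i\le m$, and the Hölder constant of $\nabla^mf$ for the exponent $q-m$. Fix a $C^\infty$ function $\chi$ with $\chi(0)=1$ that vanishes outside the open unit ball. If $P(v)=\sum_{|\alpha|\le m}P_\alpha v^\alpha$ and $0<R\le1$, then rescaling gives
$$\|\chi(\cdot/R)P\|_q\le C_qR^{-q}\max_\alpha|P_\alpha|R^{|\alpha|}.\tag{4.1}$$

Given $t>1$, we write $r_k=\varepsilon^{t^k}$ for all integers $k$. We always take $\varepsilon\in(0,1)$ so small that
$$4\sum_{i>k}r_i\le r_k\qquad(k\ge0).\tag{4.2}$$

### 4.1 Inexact Subproblems

**Lemma 4.1** *For every finite nonempty set $A$ of multi-indices there is $b_A>0$ with the following property. Let polynomials $Q_A(v)=\sum_{\alpha\in A}q_{A,\alpha}v^\alpha$ be given, and let $v^*\ne0$ and $0<\eta\le\frac12$. Then some $v$ with $\|v-v^*\|\le\eta\|v^*\|$ satisfies*
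$$|Q_A(v)|\ge b_A\,\eta^{\deg A}\max_{\alpha\in A}|q_{A,\alpha}|\,\|v\|^{|\alpha|}\quad\text{for all }A,$$
*where $\deg A=\max_{\alpha\in A}|\alpha|$.*

**Proof.** By scaling we may assume $\|v^*\|=1$. Let $\|Q\|$ denote the largest modulus of a coefficient of $Q$. Put $\tilde Q_A(y)=Q_A(v^*+\eta y)$. Reversing this substitution shows that $\|Q_A\|\le C_A\eta^{-\deg A}\|\tilde Q_A\|$.

Consider polynomials $Q$ of a given degree bound with $\|Q\|=1$. The volume of $\{y:\|y\|\le1,\ |Q(y)|<b\}$ tends to zero with $b$, uniformly in $Q$. Otherwise a limit of such polynomials would vanish on a set of positive volume.

Enumerate the sets $A$. For the $i$-th set, choose $b$ so that for degree $\deg A$ this volume is at most $3^{-i}$ times that of the ball. Some $y$ in the ball then satisfies $|\tilde Q_A(y)|\ge b\|\tilde Q_A\|$ for every $A$. Take $v=v^*+\eta y$, and note that $\|v\|\le\frac32$. ■

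**Theorem 4.1** *Let $1<p\le\infty$ and $t>\tau_{n,p}$. Let $\{\sigma_k\}\subset(0,1)$ be a nonincreasing sequence with $\ln(1/\sigma_k)=o(t^k)$. For every method there are $\varepsilon>0$, a maximal monotone $T$ satisfying $(H_p)$, and answers satisfying $(\mathcal R)$ with tolerance $\sigma_k$ at step $k$, such that*
$$\|\hat z^k-\bar z\|\ge\varepsilon^{t^k}\quad\text{for all }k\ge0 .$$

**Proof.** We construct $T^{-1}$ as the limit of maps $\Psi_k=\Psi_{k-1}+f_k\xi_k$, starting from $\Psi_{-1}=I$. Here $\xi_k\in\mathbb R^n$, and $f_k$ is a smooth scalar function with $f_k(0)=1$ that vanishes at $v^0,\dots,v^{k-1}$.

Let $A$ be a set of at most $k+1$ multi-indices. Let $G_k(A)$ be the determinant of the matrix $((v^i)^\alpha)$, where $\alpha\in A$ and $k-|A|<i\le k$. Let $\Pi_k(A)$ be the maximum of $\prod_i\|v^i\|^{|\alpha(i)|}$ over all bijections $i\mapsto\alpha(i)$ from these indices to $A$. Both equal 1 for empty $A$, and $|G_k(A)|\le|A|!\,\Pi_k(A)$. We maintain
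$$\|v^k\|\ge r_k,\qquad|G_k(A)|\ge C_A^{-1}\sigma_k^{C_A}\,\Pi_k(A),\tag{4.3}$$
where $C_A$ depends only on $A$ and $\bar c$. Suppose that (4.3) holds before step $k$.

*The perturbation.* Let $q\in(1,p]$ be finite, and put $m=\lceil q\rceil-1$, $M=N_m$ and $s=\min\{k,M-1\}$. Let $A=\{\alpha_0,\dots,\alpha_s\}$ index the first $s+1$ monomials in order of degree, and put $d_i=|\alpha_i|$. The polynomial
$$P(v)=\sum_{i=0}^s(-1)^i\frac{G_{k-1}(A\setminus\{\alpha_i\})}{G_{k-1}(A\setminus\{\alpha_0\})}\,v^{\alpha_i}$$
is a normalized determinant expansion. It satisfies $P(0)=1$ and vanishes at $v^{k-s},\dots,v^{k-1}$.

Let $\nu_1\le\dots\le\nu_s$ be the norms of these points. By (4.3), $\nu_i\ge r_{k-i}$. The maximum defining $\Pi_{k-1}$ pairs larger norms with larger degrees, so
$$\frac{\Pi_{k-1}(A\setminus\{\alpha_i\})}{\Pi_{k-1}(A\setminus\{\alpha_0\})}=\prod_{a=1}^i\nu_a^{\,d_{a-1}-d_a}=\prod_{0\le l<d_i}\nu_{N_l}^{-1}.$$
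It follows that
$$|P_\alpha|\le C_q\sigma_k^{-C_q}\prod_{0\le l<|\alpha|}r_{k-N_l}^{-1}.$$

Put $R=r_{k-M}$ and $f_k=\chi(\cdot/R)P$. The cutoff vanishes at every $v^i$ with $i\le k-M$, so $f_k$ vanishes at all earlier points. Since $R\ge r_{k-N_l}$ for $l\le m$, inequality (4.1) gives, after enlarging $C_q$,
$$\|f_k\|_q\le C_q\sigma_k^{-C_q}R^{m-q}\prod_{0\le l<m}r_{k-N_l}^{-1}=C_q\sigma_k^{-C_q}\,r_k^{-h_q(t)} .\tag{4.4}$$

If $p$ is finite, we use $q=q_k=p$ at every step. If $p=\infty$, we use integers $q_k\ge2$ that tend to infinity so slowly that $\ln(C_{q_k}\sigma_k^{-C_{q_k}})=o(t^k)$. Put $\Lambda=\bar c+\frac32$. The constants in (4.4) do not depend on $\varepsilon$, and $h_{q_k}(t)\le h_p(t)<1$. We can therefore fix $\varepsilon$ in advance so that (4.4) guarantees
$$4\Lambda\sum_kr_k\|f_k\|_{q_k}\le\tfrac12 .\tag{4.5}$$

*The answer.* Take three collinear points spaced $4\Lambda r_k$ apart and centered at $\Psi_{k-1}(0)$. One of them has distance at least $2\Lambda r_k$ from both $z^k$ and $\hat z^k$. Choose $\xi_k$, with $\|\xi_k\|\le4\Lambda r_k$, so that $\Psi_k(0)$ is this point.

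By (4.5), $\Psi_k-I$ has Lipschitz constant at most $\frac12$. So $\Psi_k+c_kI$ is strongly monotone and $\Lambda$-Lipschitz. The solution $v^*$ of $\Psi_k(v)+c_kv=z^k$ thus exists and satisfies $\|v^*\|\ge2r_k$.

Let $\eta=\sigma_k/(2\Lambda)\le\frac15$. If $\|v-v^*\|\le\eta\|v^*\|$ and $x=\Psi_k(v)$, then
$$\|v\|\ge r_k,\qquad\|c_kv+x-z^k\|\le\tfrac12\sigma_k\|v^*\|,\qquad\|x-z^k\|\ge\tfrac12\|v^*\|.$$
Every such pair therefore meets the tolerance.

As a function of $v^k$, the determinant $G_k(A)$ is a polynomial with coefficients $\pm G_{k-1}(A\setminus\{\alpha\})$. Choose $v^k$ by applying Lemma 4.1 to these polynomials, and answer with $(\Psi_k(v^k),v^k)$. Since $\sigma_k\le\sigma_{k-1}$ and
$$\Pi_k(A)=\max_{\alpha\in A}\|v^k\|^{|\alpha|}\,\Pi_{k-1}(A\setminus\{\alpha\}),$$
we obtain (4.3) at step $k$, with constants $C_A$ defined by recursion on $|A|$.

*The limit.* By (4.5), $\Psi=\lim\Psi_k$ is continuous and monotone, so $T=\Psi^{-1}$ is maximal monotone. For finite $p$ we have $\|\Psi-I\|_p<\infty$, and for $p=\infty$ the map $\Psi$ is $C^\infty$. Taylor's theorem gives $(H_p)$. Later perturbations vanish at $v^k$, so every answer lies in the graph of $T$. Finally, $\bar z=\Psi(0)$ is within $\Lambda r_k$ of $\Psi_k(0)$ by (4.2). Hence $\|\hat z^k-\bar z\|\ge\Lambda r_k\ge r_k$. ■

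**Remarks.**

1) Theorems 3.1 and 4.1 show that $\tau_{n,p}$ is exactly the best order that can be guaranteed under $(H_p)$ with a fixed $\sigma\in(0,1)$. Geometrically decreasing tolerances do not improve it. The operators constructed need not be subdifferentials.

2) The graph point in $(\mathcal R)$ is essential. Suppose that only the inequality in $(\mathcal L)$ is known, with $\delta_k\equiv\delta\in(0,\frac12]$. Let $T(x)=x-\bar z$ on $\mathbb R$, with $\bar z$ confined to an interval of length $a$. Answer as if $\bar z$ were the endpoint farther from $z^k$. This answer is valid for every $\bar z$ within $\delta a/2$ of that endpoint, and all these points are at least $a/4$ from $z^k$. Repeating the argument gives a $\bar z$ with $|z^k-\bar z|\ge(\delta/2)^k/C$ for all $k$.

### 4.2 Exact Subproblems

Define $h_p^*$ and $\tau^*_{n,p}$ as in (1.1), with $1+nl$ in place of $N_l$. Then $\tau_{n,p}^*=\tau_{n,p}$ if $p\le2$ or $n=1$. For $n\ge2$ and finite $p$, summing the geometric series shows that $\tau^*_{n,p}<\tau_{n-1,2}$.

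**Theorem 4.2** *Let $1<p<\infty$ and $t>\tau^*_{n,p}$. For every method that uses $c_k\equiv\lambda$ and receives exact answers, there are $\varepsilon>0$ and a maximal monotone $T$ satisfying $(H_p)$ such that $\|\hat z^k-\bar z\|\ge\varepsilon^{t^k}$ for all $k\ge0$.*

**Proof.** An exact answer is determined by the value at $z^k$ of $F=I-(I+\lambda T)^{-1}$. We construct maps $F_k$ with zeros $y_k$, starting from $F_{-1}=\frac12I$ and $y_{-1}=0$.

At step $k$, let $\ell_k$ be an affine function with unit gradient that vanishes at the points $z^i$ with $i\ge0$ and $k-n<i\le k$. Among three points on the line through $y_{k-1}$ in the direction $\nabla\ell_k$, we can choose $y_k$ with
$$\|y_k-y_{k-1}\|\le4r_k,\qquad|\ell_k(y_k)|\ge2r_k,\qquad\|y_k-\hat z^k\|\ge2r_k .$$
By (4.2), $\|y_k-z^i\|\ge|\ell_i(y_k)|\ge r_i$ for $0\le i\le k$.

Put $m=\lceil p\rceil-1$, $R=r_{k-1-nm}$ and
$$f_k(z)=\chi\Big(\frac{z-y_k}{R}\Big)\prod_{0\le l<m}\frac{\ell_{k-1-nl}(z)}{\ell_{k-1-nl}(y_k)},$$
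omitting factors with a negative index. Then $f_k(y_k)=1$. The product vanishes at $z^i$ for $k-nm\le i<k$, and the cutoff vanishes at all older points. Set
$$F_k=F_{k-1}-f_k\,F_{k-1}(y_k),$$
and answer according to $F_k(z^k)$.

By (4.1), $\|f_k\|_p\le Cr_k^{-h_p^*(t)}$, with $C$ independent of $\varepsilon$. If $F_{k-1}$ is nonexpansive, then $\|F_{k-1}(y_k)\|\le4r_k$. Since $h^*_p(t)<1$, induction gives $\|F_k-\frac12I\|_p\le\frac14$ for all $k$ when $\varepsilon$ is small. The limit $F$ satisfies the same bound and agrees with all answers.

The map $2F-I$ is a contraction. Hence the pairs $(z-F(z),F(z)/\lambda)$ form the graph of a monotone operator $T$,and $T$ is maximal by Minty's theorem [11] because $I+\lambda T$ is onto. We have $T^{-1}(v)=F^{-1}(\lambda v)-\lambda v$. By the inverse function theorem, this map has $m$ derivatives, and the last is Hölder continuous with exponent $p-m$. Thus $(H_p)$ holds. Finally $\bar z=\lim y_k$, and (4.2) gives $\|\hat z^k-\bar z\|\ge r_k$. ■

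## 5 APPLICATION TO CONVEX PROGRAMMING

Consider the problem
$$\text{minimize}\ \{f_0(u)\mid f_i(u)\le0,\ i=1,\dots,n_2\},$$
where the $f_i$ are differentiable convex functions on $\mathbb R^{n_1}$. Write $f=(f_1,\dots,f_{n_2})$, $L(u,y)=f_0(u)+\langle y,f(u)\rangle$ and $n=n_1+n_2$. The Karush–Kuhn–Tucker pairs are the zeros of the maximal monotone operator [16]
$$T(u,y)=\big(\nabla_uL(u,y),\ -f(u)+\mathcal N(y)\big),$$
where $\mathcal N(y)$ is the normal cone to $\mathbb R^{n_2}_+$ at $y$.

Let $z^k=(u^k,y^k)$. For any trial point $u$, put
$$y=\max\{0,\,y^k+c_kf(u)\},\qquad v=\big(\nabla_uL(u,y),\,(y^k-y)/c_k\big).$$
Then $v\in T(u,y)$, so the subproblem of the proximal method of multipliers supplies graph points at no extra cost. Criterion $(\mathcal R)$ becomes
$$\|c_k\nabla_uL(u,y)+u-u^k\|\le\sigma\,\|(u-u^k,\,y-y^k)\|.\tag{5.1}$$

**Corollary 5.1** *Let $p\ge2$ be an integer in the list, and let the $f_i$ be $C^{p+1}$. Suppose that a Karush–Kuhn–Tucker pair $\bar z$ satisfies linear independence of the active gradients, strict complementarity and the second-order sufficient condition. From any starting point, the algorithm with the test (5.1) either stops at $\bar z$ or converges to it Q-super-linearly, with R-order at least $\tau_{n,p}$.*

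**Proof.** For $v=(a,b)$, consider the equations $\nabla_uL(u,y)=a$, $-f_i(u)=b_i$ for active $i$, and $y_i=0$ for inactive $i$. Their Jacobian at $\bar z$ is nonsingular, so they have a $C^p$ solution $\psi(v)$ for small $v$. Strict complementarity gives $\psi(v)\in T^{-1}(v)$.

If $x\in T^{-1}(v)$, monotonicity gives $\langle\psi(v+\gamma e)-x,e\rangle\ge0$ for every $e$ and small $\gamma>0$. Letting $\gamma\downarrow0$ shows that $x=\psi(v)$. Thus $(H_p)$ holds and Theorem 3.1 applies. ■

All of these results concern exact arithmetic, and we report no numerical experiments. The matrices $V_j$ become very ill-conditioned, so a stable implementation needs further study. The main theoretical question left open is the optimal order for exact resolvents when $n\ge2$ and $p>2$.
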